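# The continuous lower bound for random vector packing: a threshold in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ items with $m$ weights each, the $m$-Dimensional Vector Packing Problem ($m$-DVPP) asks for the smallest number of unit bins that hold them. Its simplest lower bound, $L_C$, is the largest of the $m$ total weights, rounded up. In the experiments of Caprara and Toth for $m=2$, this bound was optimal on every solved instance of three classes with small uniform weights. We determine up to which dimension this behavior persists. Fix integers $m\ge2$ and $k\ge3$, and let all weights be independent and uniform on a real interval $[a,b]$ with mean $1/k$ and $(k-1)b>1$. If $m\le 2k-4$, then $L_C$ equals the optimum with probability tending to 1 as $n\to\infty$. If $m=2k-3$, this fails, but the error is bounded in probability. If $m\ge 2k-2$, the error has order $n^{1-(k-1)/m}$. The same three statements hold for the amount by which the column generation bound exceeds $L_C$.

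*Keywords:* Vector packing; Lower bounds; Probabilistic analysis; Hypergraph matching; Absorption

## 1. Introduction

An instance of the $m$-Dimensional Vector Packing Problem ($m$-DVPP) consists of $n$ items, item $j$ having weights $w_j^1,\dots,w_j^m\in[0,1]$. The items must be distributed over as few bins as possible, with total weight at most 1 in each bin and each dimension. The case $m=1$ is the Bin Packing Problem (BPP). The cheapest lower bound is the continuous bound $L_C$, used by Spieksma [15]. Caprara [3] showed that for $m=2$ its worst-case performance ratio is $1/3$. A stronger and far more expensive bound, $L_B$, comes from the linear program of Gilmore and Gomory [6].

Caprara and Toth [4] compared these and other bounds on random instances with $m=2$. In three of their classes the weights are independent, uniform and small, so that a bin holds about 4, 8 or 16 items. On every instance of these classes that they solved, $L_C$ was already optimal, whereas computing $L_B$ could take hours. Is this because the items are small, or because the dimension is low? More precisely, for a given item size, up to which dimension is the continuous bound exact?

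As far as we know, earlier probabilistic analyses do not answer this even for $m=2$. For BPP with sizes uniform on $[0,b]$, $b\le1/2$, the expected waste is bounded, see Bentley et al. [1]. For discrete size distributions it is bounded, or of order $\sqrt n$, or linear, see Coffman et al. [5]. For $m$-DVPP, Rhee and Talagrand [13] characterized the limit of the optimum divided by $n$, and Karger and Onak [10] gave approximation schemes for random instances. These results locate the optimum to within $o(n)$. The closest work is by Karp et al. [11]. For weights uniform on $[0,1]$ they analyzed a heuristic that packs items in pairs, whose expected waste has order $n^{1-1/m}$ for $m\ge3$.

We consider continuous uniform weights with mean $1/k$, where $k\ge3$ is an integer, on an interval wide enough for $k-1$ items to overfill a bin. We show that $L_C$ is exact with probability tending to 1 if and only if $m\le2k-4$, and we find the order of its error in every higher dimension. The exponent $1-(k-1)/m$ that we obtain for large $m$ reduces to that of [11] on putting $k=2$.

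The threshold can be guessed as follows. The $m$ total weights differ by amounts of order $\sqrt n$. If a solution wastes $\alpha$ in the heaviest dimension, a typical bin has free space of order $\alpha/n$ in that dimension and $(\alpha+\sqrt n)/n$ in the others. An item has about $n^{k-1}$ possible sets of companions, so one needs $\alpha(\alpha+\sqrt n)^{m-1}$ to be at least of order $n^{m+1-k}$. Most of the paper is devoted to showing that this much space also suffices, although each item may then have only a bounded number of usable sets of companions. Our construction follows the ideas of absorption (Rödl et al. [14]) and iterative absorption (see Glock et al. [7]).

Let $N:=\{1,\dots,n\}$ and $w^l(S):=\sum_{j\in S}w^l_j$. We write $\mathbf 1$ for the all-ones vector and $e_l$ for the $l$th unit vector. Inequalities between vectors are componentwise. The letter $C$ denotes positive constants that depend only on $m$ and the weight distribution and may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$.

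Section 2 defines the bounds and states the main result. Section 3 bounds the error of $L_C$ from below. Section 4 presents two packing procedures, which are combined in Section 5 to bound the error from above. In Section 6 we return to the test instances of [4].

## 2. Mathematical formulation

Let $z_{\rm OPT}$ be the optimal number of bins, $z_C:=\max_l w^l(N)$ and $L_C:=\lceil z_C\rceil$. Let $\mathscr S$ be the family of nonempty item sets that fit into a bin, and

$$z_B:=\min\Big\{\sum_{S\in\mathscr S}\sigma_S:\ \sum_{S\ni j}\sigma_S=1\ \ (j\in N),\ \ \sigma\ge0\Big\}.\tag{1}$$

With $L_B:=\lceil z_B\rceil$ we have $L_C\le L_B\le z_{\rm OPT}$.

Throughout the paper, $m\ge2$ and $k\ge3$ are fixed integers, and the $mn$ weights are independent and uniform on a fixed real interval $[a,b]$ with

$$0\le a<b,\qquad \frac{a+b}2=\frac1k,\qquad (k-1)b>1.\tag{2}$$

An example is $[0,2/k]$. Put $\theta:=1-(k-1)/m$, and note that $\theta\ge1/2$ exactly when $m\ge2k-2$.

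**Theorem 1.** *Under these assumptions, the following hold as $n\to\infty$.*

(i) *If $m\le2k-4$, then $L_C=L_B=z_{\rm OPT}$ w.h.p.*

(ii) *If $m=2k-3$, then $z_{\rm OPT}-L_C$ is bounded in probability, and $\liminf\Pr(L_B-L_C\ge h)>0$ for every positive integer $h$.*

(iii) *If $m\ge2k-2$, then $L_B-L_C$ and $z_{\rm OPT}-L_C$ both have expectation $\Theta(n^\theta)$. Moreover, for every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for large $n$, both lie in $[c_\eta n^\theta,C_\eta n^\theta]$ with probability at least $1-\eta$.*

The last condition in (2) cannot be dropped. Suppose $(k-1)b<1$. In (1), the sets with at least $k$ items have total value at most $n/k$, and every other set leaves free space at least $1-(k-1)b$ in each dimension. Hence $z_B-z_C\ge(1-(k-1)b)(z_C-n/k)$. For every $m$, the right-hand side is at least a positive multiple of $\sqrt n$ with probability bounded away from 0.

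## 3. Lower bounds

The counting argument of the introduction applies to fractional solutions as well.

**Theorem 2.** *There is a constant $c>0$ such that, for all positive sequences $\alpha=\alpha(n)$ and $\beta=\beta(n)$ with $\alpha\beta^{m-1}\le cn^{m+1-k}$,*
$$\Pr\big(z_B\le z_C+\alpha\ \text{ and }\ z_B\le\min_lw^l(N)+\beta\big)\to0.$$

**Proof.** Let $\gamma:=1/(3k(k+1))$. Call $S\in\mathscr S$ *nearly full* if $|S|\le k$ and its free space is at most $m\alpha/(\gamma n)$ in some dimension and at most $m\beta/(\gamma n)$ in all the others. Let $X$ be the number of nearly full sets.

Suppose the two inequalities hold, and let $\sigma$ be optimal in (1). W.h.p. $z_B\ge z_C\ge n/k-\gamma n$, and then the sets with at most $k$ items have total value at least $z_B-n/(k+1)\ge2\gamma n$. For each $l$,
$$\sum_S\sigma_S(1-w^l(S))=z_B-w^l(N).$$
The right-hand side is at most $\alpha$ for the heaviest dimension and at most $\beta$ for the others. So in each dimension, the sets exceeding the corresponding limit on free space have total value at most $\gamma n/m$. Since $\sigma_S\le1$, it follows that $X\ge\gamma n$.

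On the other hand, even after conditioning on all items but one member of $S$, the probability that $S$ is nearly full is at most $p:=Ccn^{1-k}$. Thus $\mathrm EX\le\gamma n/2$ if $c$ is small. Disjoint sets give independent events. There are $O(n^{2k-1})$ pairs of distinct intersecting sets. For each pair, both sets are nearly full with probability at most $p^2$, because one of them has an item outside the other. Hence $\operatorname{Var}X=O(n)$, and $\Pr(X\ge\gamma n)\to0$ by Chebyshev's inequality. □

**Corollary 1.** *The lower bounds in parts* (ii) *and* (iii) *of Theorem 1 hold.*

**Proof.** Let $\Gamma:=z_C-\min_lw^l(N)$. By the central limit theorem, $\Gamma/\sqrt n$ converges in law to the range of $m$ independent, identically distributed normal variables.

If $m=2k-3$, apply Theorem 2 with $\alpha=h$ and $\beta=s\sqrt n$, where $hs^{m-1}=c$. The event $\Gamma\le\beta-h$ has probability bounded away from 0 for large $n$. On this event, up to probability $o(1)$, we have $z_B>z_C+h$ and hence $L_B-L_C\ge h$.

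If $m\ge2k-2$, choose $s$ such that $\Pr(\Gamma>sn^\theta)\le\eta/4$ for large $n$. Apply Theorem 2 with $\beta=(s+1)n^\theta$ and $\alpha=c'n^\theta$, where $0<c'\le1$ and $c'(s+1)^{m-1}\le c$. Then $z_B>z_C+c'n^\theta$ with probability at least $1-\eta/2$ for large $n$. The bound on the expectation follows since $L_B\ge L_C$. □

## 4. Packing procedures

In Section 4.1 we describe the bins to be used and collect two tools. Section 4.2 shows how to pack almost all of a random batch of items together with the items left over from earlier batches. Section 4.3 deals with the last few items.

### 4.1. Tight sets

Let $\rho:=(b-a)/2$ and $\tau:=1/(k\rho)$. By (2), $1\le\tau<k-1$. We identify item $j$ with the point $x_j\in Q:=[-1,1]^m$ defined by $w_j=\mathbf 1/k+\rho x_j$. A random item has the uniform law $U$ on $Q$, and all densities are taken with respect to $U$ or its powers. With $u(S):=\sum_{j\in S}x_j$, a set $S$ fits into a bin if and only if
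$$u(S)\le(k-|S|)\,\tau\mathbf 1 .$$
Its free space is $\rho<1$ times the difference between the two sides. The *waste* of a bin is its free space in dimension 1.

A *window* is a box $W=[0,\delta']\times[0,\delta]^{m-1}$ with $0<\delta'\le\delta$, and $|W|$ is its volume. A set $S$ is *$W$-tight of type $l$* if $u(S)\in g_l-W$, where $g_l$ and the size of $S$ are as follows.

| Type $l$ | Number of items | Target $g_l$ |
|---|---|---|
| $0$ | $k$ | $0$ |
| $1$ | $k+1$ | $-\tau\mathbf 1$ |
| $2,\dots,m$ | $k$ | $-e_l$ |

Every $W$-tight set fits into a bin, with waste at most $\delta'$. The types $l\ge1$ are needed because $u(N)$ is not zero. To keep track of them, define the invertible linear map
$$t(u):=(-u_1/\tau,\ u_1-u_2,\ \dots,\ u_1-u_m),$$
and write $t(S):=t(u(S))$. Then $t(g_l)=e_l$, where $e_0:=0$. Informally, $t_l(S)$ is the number of sets of type $l$ that the items of $S$ can afford. For a $W$-tight set $S$ of type $l$,

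$$t(S)\le e_l+\delta\mathbf 1.\tag{3}$$

The first tool says that a nearly uniform supply of items with mean 0 can be fractionally packed into full bins. Let $H:=\{(x_1,\dots,x_k)\in Q^k:\sum_i x_i=0\}$. The density of a measure on $H$ is that of its first $k-1$ points. The proof is given in Appendix A.

**Lemma 1.** *There is $c_1>0$ such that, if $\|f-1\|_\infty\le c_1$ and $\int xf(x)\,dU=0$, then there is a measure on $H$, with density at most $C$, each of whose $k$ marginals has density $f$.*

The second tool is an extension of a theorem of Pippenger and Spencer [12], see also [9, Theorem 2.4].

**Theorem 3** (Kahn [8]). *For every $K$ and $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If a hypergraph has edges of size at most $K$, each vertex in at most $M$ edges, and each pair of vertices in at most $\varepsilon'M$ edges, then its edges can be partitioned into at most $(1+\varepsilon)M$ matchings.*

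Given edge weights $\varphi\ge0$, let $\varphi(v)$ and $\varphi(v,v')$ denote the total weight of the edges containing $v$, and both $v$ and $v'$, respectively.

**Lemma 2.** *Let $K,\varepsilon,\varepsilon'$ be as in Theorem 3. Consider a finite hypergraph, possibly with repeated edges, whose edges have size at most $K$. Suppose $\varphi(v)\le1$ and $\varphi(v,v')\le\varepsilon'$ for all $v\ne v'$. Then for any edge values $\omega\ge0$ there is a matching of value at least $(1-\varepsilon)\sum_e\varphi(e)\omega(e)$.*

**Proof.** Replace each edge $e$ by $\lfloor M\varphi(e)\rfloor$ copies, which we make distinct by adding a new vertex to each. (For this, take the $\varepsilon'$ that Theorem 3 gives for $K+1$, which is also valid for $K$.) Choose the best matching of the partition and let $M\to\infty$. □

### 4.2. Packing almost all the items

In the next lemma $Y$ is the set of leftover items. They carry *priorities*, which will be used to prevent any item from being left over too many times.

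**Lemma 3.** *There are constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $0<\varepsilon\le c_0$, let $r$ be a positive integer, and let $W$ be a window with $\delta\le\varepsilon$ and $D:=r^{k-1}|W|\le r$. Let $Y$ be a fixed set of items with priorities $\omega(y)\ge1$ such that*

(a) $\omega(Y)\le c_0r$;

(b) $t(Y)\ge-\varepsilon r\mathbf 1$;

(c) *no translate of $W$ contains four items of $Y$.*

*Let $R$ be a set of $r$ independent random items, each of priority 1. Then, with probability at least $1-C_\varepsilon/\sqrt D$, there is a family of disjoint $W$-tight subsets of $Y\cup R$ that*

- *has at most $\max\{0,t_l(Y)-\varepsilon r\}$ sets of type $l$, for $l=1,\dots,m$, and*
- *leaves uncovered a set of total priority at most $C_0\varepsilon r$.*

*Here $C_\varepsilon$ depends only on $\varepsilon$, $m$ and the weight distribution.*

**Proof.** The constants $C$ below depend neither on $\varepsilon$ nor on $c_0$. By increasing $C_\varepsilon$, we may assume that $D$, and hence $r$, is large in terms of $\varepsilon$. We first plan a fractional packing of the expected supply of items, then transfer it to $R$, and finally round it.

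*Step 1: the plan.* For $l=1,\dots,m$ create $N_l:=\lfloor\max\{0,t_l(Y)-\varepsilon r\}\rfloor$ *tokens* of type $l$. A *request* is a token or an item of $Y$. Since $t_l(Y)\le2|Y|$, there are at most $(2m+1)c_0r$ requests.

Request $q$ asks for $n_q$ points with sum $s_q$. An item $y$ asks for $k-1$ points with sum $-y$. A token of type $l$ asks for as many points as a set of type $l$ has, with sum $g_l$. In all cases $\|s_q/n_q\|_\infty\le(k-1)/(k+1)$.

Fix a Lipschitz probability density supported on $[-(k+1)^{-2},(k+1)^{-2}]^m$. For request $q$, generate $n_q-1$ points by adding to $s_q/n_q$ independent vectors with this density, and choose the last point so that the sum is $s_q$. All these points are at distance more than $1/(k+1)$ from the boundary of $Q$. Their densities are uniformly bounded and uniformly Lipschitz.

Let $F$ be the sum of these densities over all points of all requests. Then $0\le F\le Cc_0r$, and $F$ is $Cr$-Lipschitz. Moreover,
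$$t\Big(\int xF\,dU\Big)=t\Big(\sum_qs_q\Big)=\big(N_l-t_l(Y)\big)_{l=1}^m,$$
and by (b) each entry is at most $\varepsilon r+1$ in absolute value. Hence there is a linear function $\ell$, with $|\ell|\le C\varepsilon$ on $Q$, such that $f:=1-F/r+\ell$ satisfies $\int xf\,dU=0$.

Choose $c_0\le1/(k+1)$ small enough that $\|f-1\|_\infty\le c_1$. To the measures of the requests we add $r/k$ times the measure on $H$ given by Lemma 1. The marginal densities of all these measures add up to $F+rf=r(1+\ell)$.

Now subtract from the last point of every tuple an independent uniform vector of $W$, and discard the tuples that leave $Q$. No tuple of a request is discarded. We obtain a probability density $p_q$ on $Q^{n_q}$ for each request, and a density $p_0$ on $Q^k$, with

$$p_q\le C/|W|,\qquad p_0\le Cr/|W|.\tag{4}$$

They vanish unless the sum of the tuple lies in $s_q-W$ or in $-W$, respectively. Let $r\,d(x)$ be the sum of all their marginal densities. The original marginals are Lipschitz on $Q$, with constants adding up to at most $Cr$, and the discarded mass is at most $C\delta r$. Since $\delta\le\varepsilon$,

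$$d\le1+C\varepsilon,\qquad\int d\,dU\ge1-C\varepsilon.\tag{5}$$

*Step 2: the hypergraph.* The vertices are the requests and the items of $R$. Write $(r)_i:=r(r-1)\cdots(r-i+1)$. For each request $q$ and each ordered tuple $T$ of $n_q$ distinct items of $R$, include the edge $\{q\}\cup T$ with weight $\varphi=p_q(T)/(r)_{n_q}$. For each ordered $k$-tuple $T$ of distinct items of $R$, include the edge $T$ with weight $\varphi=p_0(T)/(r)_k$.

The items in an edge of positive weight form a $W$-tight set. Its type is that of the token, or 0 if there is no token. Put $\mu_v:=1$ for a request and $\mu_v:=d(x_v)$ for $v\in R$. By construction, $\mu_v$ is the mean of $\varphi(v)$, conditional on $x_v$ in the second case.

Let $X\subseteq R$ be a set of at most $2k+2$ items, and condition on their positions. We claim that, for distinct vertices $v,v'$ that are requests or members of $X$,

$$\mathrm E[\varphi(v,v')\mid X]\le C/D.\tag{6}$$

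First consider an edge $e$ that contains an item of $R\setminus X$. It has positive weight with conditional probability at most $|W|$, so by (4) its conditional mean weight is at most $Cr^{1-|e|}$. There are $O(r^{i-2})$ edges of size $i$ through $v$ and $v'$. These edges therefore contribute at most $C/r\le C/D$.

The other edges use one of a bounded number of tuples $T$ inside $X$. For each such $T$, the edge without a request has weight at most $C/D$. Each of the $O(r)$ edges with a token has weight at most $C/(Dr)$. By (c), at most three edges with an item of $Y$ have positive weight, and each has weight at most $C/D$. This proves (6).

Now let $|X|\le k+1$, and let $v$ be a request or a member of $X$. Then

$$\mathrm E[\varphi(v)\mid X]\le\mu_v+C/D,\qquad\operatorname{Var}[\varphi(v)\mid X]\le C/D.\tag{7}$$

For the mean, the edges avoiding $X\setminus\{v\}$ contribute at most $\mu_v$, and (6) covers the others. For the variance, edges with no common item in $R\setminus X$ have conditionally independent weights. Hence the variance is at most
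$$\sum_{e\ni v}\ \sum_{v'\in e\cap(R\setminus X)}\mathrm E[\varphi(e)\varphi(v,v')\mid X].$$
Conditioning also on the items of $e$ and using (6), we bound this by $(C/D)\,\mathrm E[\varphi(v)\mid X]\le C/D$.

*Step 3: rounding.* Take $\varepsilon'$ from Lemma 2 with $K=k+2$. Call an edge *bad* if it has a vertex with $\varphi(v)>\mu_v+\varepsilon$ or a pair with $\varphi(v,v')>\varepsilon'$. By (6), (7) and the inequalities of Markov and Chebyshev, an edge is bad with probability at most $C_\varepsilon/D$, conditional on its own items.

Give tokens priority 0, and let $\omega(e)$ be the total priority of the vertices of $e$. Then
$$\sum_e\varphi(e)\omega(e)=\sum_v\omega(v)\varphi(v).$$
We have three estimates for this sum.

- The expected contribution of the bad edges is at most $C_\varepsilon r/D$.
- By (7), its expected absolute difference from $\sum_v\omega(v)\mu_v=\omega(Y)+\sum_{v\in R}d(x_v)$ is at most $Cr/\sqrt D$.
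- By (5), $\sum_{v\in R}d(x_v)$ has mean at least $(1-C\varepsilon)r$ and variance at most $Cr$.

Consequently, with probability at least $1-C_\varepsilon/\sqrt D$, the edges that are not bad contribute at least $\omega(Y)+r-C\varepsilon r$. After division by $1+C\varepsilon$, their weights satisfy the hypotheses of Lemma 2. We obtain a matching of edges of positive weight with value at least $\omega(Y)+r-C_0\varepsilon r$. It uses each token at most once, so it gives the required family. □

### 4.3. Packing the last items

A bounded number of arbitrary items can be packed almost without loss, provided that suitable items have been set aside. The proof is a lattice argument in the spirit of the perfect packing theory for discrete distributions [5]. In this subsection we use the original weights.

**Lemma 4.** *For every positive integer $h$ and every $\eta>0$ there is a finite list of boxes of positive volume in $[a,b]^m$ with the following property. If $A$ consists of one item for each box in the list, lying in that box, and $Y$ is any set of at most $h$ other items, then $A\cup Y$ fits into $\lceil w^1(A\cup Y)+\eta\rceil$ bins.*

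**Proof.** Condition (2) implies
$$(k+1)a<1,\qquad b+(k-1)a<1<a+(k-1)b.$$
Choose $a'\in(a,b)$ with $(k+1)a'\le1$ and $b+(k-1)a'\le1$. Let $K\ge2h/\eta$ be a large integer, and let $I$ be the set of integers in $(Ka,Kb]$. An item is of *class* $i\in I$ if its first weight lies in $[i/K-\xi,i/K]$ and its other weights lie in $[a,a']$. The small number $\xi>0$ is chosen below.

A *pattern* is a multiset of $k$ or $k+1$ elements of $I$ with sum $K$, viewed as a vector of $\mathbb Z^I$. For large $K$, the inequalities above show that patterns of both sizes exist, and that there is a multiset $P^-$ of $k$ elements of $I$ with sum $K-1$. They also show that, for every integer $i\in[Ka,Kb+1]$, the number $(K-i)/(k-1)$ lies between the ends of $I$, at distance $\Omega(K)$ from both. In particular, $i$ can be completed to $K$ by $k-1$ elements of $I$.

We claim that the lattice $\Lambda$ generated by the patterns contains every $v\in\mathbb Z^I$ for which $K$ divides $\sum_iiv_i$. Work modulo $\Lambda$, and let $i,i+1,i+2\in I$. Using elements close to $(K-i)/(k-1)$, choose $j$ and multisets $Z,Z'$ of size $k-2$ such that
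$$\{i,j+1\}\cup Z,\quad\{i+1,j\}\cup Z,\quad\{i+1,j+1\}\cup Z',\quad\{i+2,j\}\cup Z'$$
are patterns. Then $e_{i+1}-e_i\equiv e_{j+1}-e_j\equiv e_{i+2}-e_{i+1}$. Hence $e_i\equiv f+ig$ for some fixed $f,g$ and all $i\in I$. Patterns of the two sizes give $kf+Kg\equiv(k+1)f+Kg\equiv0$, so $f\equiv0$ and $Kg\equiv0$. The claim follows.

Given $Y$, round its first weights up to multiples of $1/K$, and complete each item to first weight 1 with $k-1$ classes. Let $v_Y\in\mathbb Z^I$ count the classes used. By the claim, for some $p\in\{0,\dots,K-1\}$ we have
$$v_Y+pP^-=\sum_Pc_PP$$
with integers $c_P$, the sum being over the patterns. Only finitely many vectors $v_Y$ can occur. Fix one representation for each, and let $M\ge1$ bound all the coefficients.

The list of boxes consists of the classes in $M$ copies of every pattern. Then $A\cup Y$ splits into the completed items of $Y$, $p$ copies of $P^-$, and $M-c_P$ copies of each pattern $P$. By the choice of $a'$, each of these sets fits into a bin. With all first weights rounded up, the total waste is $p/K<1$, so the number of bins is at most $\lceil w^1(A\cup Y)+h/K+|A|\xi\rceil$. It remains to take $\xi\le\eta/(2|A|)$, small enough for the boxes to lie in $[a,b]^m$. □

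## 5. Upper bounds

We apply Lemma 3 to batches of geometrically decreasing size, and Lemma 4 to what remains.

**Theorem 4.** *For every $\eta>0$ there is $C_\eta$ such that, for large $n$, with probability at least $1-\eta$ we have $z_{\rm OPT}\le\lceil z_C+\Delta\rceil$, where*
$$\Delta=\eta\ \ (m\le2k-4),\qquad\Delta=C_\eta\ \ (m=2k-3),\qquad\Delta=C_\eta n^\theta\ \ (m\ge2k-2).$$

**Proof.** We call $m\le2k-3$ the *low* case and $m\ge2k-2$ the *high* case. Put $\varepsilon:=c_0/(48C_0)$ and $\kappa:=c_0/100$. Depending on $\eta$, we choose a large constant $D$ and a small constant $s>0$, and then a large integer $r^*$. Finally, $n$ is large.

*Batches and windows.* Let $r_j:=\lfloor(1-\kappa)n2^{-j}\rfloor$ for $j\ge1$, and let $J$ be the last index with $r_J\ge r^*$. Split the items, by their indices, into batches $R_1,\dots,R_J$ of sizes $r_1,\dots,r_J$ and a remainder $R_0$. Then
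$$r_j/3\le r_{j+1}\le r_j/2,\qquad r_J\le2r^*,\qquad\kappa n\le|R_0|\le2\kappa n.$$

Let $\lambda_j:=\min\{r_j,n/r_j\}^{1/20}$ and $D_j:=D\lambda_j$. Summing two geometric series gives $\sum_j\lambda_j^{-1/2}\le C$. The window $W_j$, with sides $\delta'_j$ and $\delta_j$, is defined by $r_j^{k-1}|W_j|=D_j$ together with
$$\delta_j:=s\lambda_j^2/\sqrt{r_j}\quad\text{(low case)},\qquad\delta_j=\delta_j'\quad\text{(high case)}.$$
Put $E_j:=\sum_{i=j}^Jr_i\delta_i$. In the low case $r_j\delta'_j=Ds^{1-m}\lambda_j^{3-2m}r_j^{(m+3-2k)/2}$, and so

$$\sum_jr_j\delta'_j\le CDs^{1-m}(r^*)^{(m+3-2k)/2},\qquad E_1\le C_1s\sqrt n,\tag{8}$$

for an absolute constant $C_1$. In the high case $r_j\delta_j=D_j^{1/m}r_j^\theta$ with $\theta\ge1/2$, and so

$$\sum_jr_j\delta_j'=E_1\le CDn^\theta.\tag{9}$$

In both cases, if $r^*$ is large, then $D_j\le r_j^{1/10}$ and $\delta'_j\le\delta_j\le\varepsilon/4$ for all $j$. In particular $E_j\le\varepsilon r_j/2$.

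The packing is built by the following procedure, whose start-up bins are described afterwards.

**procedure** PACK;
**begin**
  set aside $A\subseteq R_0$ as in Lemma 4, with parameters $r^*$ and $\eta/2$;
  fill the start-up bins with items of $R_0\setminus A$;
  let $Y_1$ be the set of remaining items of $R_0$;
  **for** $j:=1$ **to** $J$ **do**
    give each item of $Y_j\cap R_i$ the priority $16^{j-i}$;
    pack a family of $W_j$-tight subsets of $Y_j\cup R_j$ as in Lemma 3;
    let $Y_{j+1}$ be the set of unpacked items of $Y_j\cup R_j$
  **end**;
  pack $A\cup Y_{J+1}$ as in Lemma 4
**end.**

The set $A$ has bounded size and exists w.h.p. All choices are made by a fixed rule, so that $Y_j$ depends only on $R_0,\dots,R_{j-1}$. With $R_{\ge j}:=R_j\cup\dots\cup R_J$, we shall maintain

$$\omega(Y_j)\le c_0r_j,\qquad t(Y_j\cup R_{\ge j})\ge E_j\mathbf 1.\tag{10}$$

For $j=1$ the first inequality follows from the choice of $\kappa$. The start-up bins serve to establish the second.

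*Start-up bins, high case.* Take $\nu:=\lceil4\tau(E_1+D\sqrt n)\rceil$ items whose first coordinate is in $[1/4,1/2]$ and whose other coordinates are at least $3/4$, and put each into a bin of its own. As $\nu=o(n)$, they exist w.h.p. Each has $t\le-\mathbf 1/(4\tau)$. Thus (10) holds for $j=1$ unless $t_l(N)<-D\sqrt n+O(1)$ for some $l$, which has probability at most $C/D^2$. The waste is at most $\nu\le CDn^\theta$.

*Start-up bins, low case.* By the central limit theorem, with probability at least $1-Cs-o(1)$ one coordinate of $u(N)$ exceeds all the others by at least $2C_1s\sqrt n$. We run the procedure $m$ times, once with each dimension in the role of dimension 1, which multiplies the failure probabilities below by $m$. We keep the run in which $t_l(N)\ge2C_1s\sqrt n$ for all $l\ge2$.

The point $x^*:=\tau\mathbf 1/(k-1)$ is interior to $Q$. For integers $i$ with $|i|\le kn^{1/4}$, consider the disjoint boxes
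$$B_i:=x^*+in^{-3/5}e_1-[0,n^{-3/5})\times[0,\log^{-2}n]^{m-1}.$$
By Chebyshev's inequality, w.h.p. each contains at least $kn^{1/3}$ items of $R_0\setminus A$. For $1\le i\le n^{1/4}$, any $k-2$ items of $B_i$ fit into a bin together with one item of $B_{-(k-2)i}$. We form $\nu:=\lceil\sqrt n\log n\rceil$ bins in this way.

Each of these bins has waste at most $kn^{-3/5}$, so their total waste is $o(1)$. Each has $t_1=-1+o(1)$ and $t_l\le k\log^{-2}n$ for $l\ge2$. Removing them from $N$ therefore increases $t_1$ by $(1-o(1))\sqrt n\log n$, and decreases each other $t_l$ by at most $o(\sqrt n)$. Since $t_1(N)$ has mean 0 and variance $O(n)$, (8) shows that (10) holds for $j=1$, up to probability $o(1)$.

*Typical batches.* Except with probability $C(r^*)^{-7/10}$, the following hold for all $j=1,\dots,J$:

(A) $\|t(R_{\ge j})\|_\infty\le\varepsilon r_j/2$;

(B) no translate of $W_j$ contains four items from the batches $R_i$ with $i<j$ and $16^{j-i}\le r_j$.

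Indeed, (A) fails for a given $j$ with probability at most $C/r_j$. The batches in (B) contain at most $Cr_j^{5/4}$ items, and $|W_j|\le r_j^{-19/10}$ because $k\ge3$. So (B) fails with probability at most $Cr_j^5|W_j|^3\le Cr_j^{-7/10}$. Both bounds sum geometrically over $j$.

Furthermore, $R_j$ is independent of $Y_j$. Hence the probability that, for some $j$, the hypotheses of Lemma 3 hold and its conclusion fails is at most $\sum_jC_\varepsilon/\sqrt{D_j}\le C/\sqrt D$. We exclude this event as well. By the choice of $D$, $s$ and $r^*$, all the excluded events together have probability at most $\eta$.

*The induction.* Assume (10) for some $j\le J$. This gives condition (a) of Lemma 3. Condition (b) follows from (10) and (A). Every item of $Y_j$ has priority at most $r_j$, so (c) follows from (B). The required family therefore exists. After the priorities are multiplied by 16,
$$\omega(Y_{j+1})\le16C_0\varepsilon r_j\le c_0r_{j+1}.$$

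The family has at most $r_j$ sets. Fix $l\ge1$. If no set has type $l$, then (3) and (10) give
$$t_l(Y_{j+1}\cup R_{\ge j+1})\ge E_j-r_j\delta_j=E_{j+1}.$$
Otherwise at most $t_l(Y_j)-\varepsilon r_j$ sets have type $l$, and (3) and (A) give
$$t_l(Y_{j+1}\cup R_{\ge j+1})\ge t_l(R_{\ge j})+\varepsilon r_j-r_j\delta_j\ge\varepsilon r_j/2-r_j\delta_j\ge E_{j+1}.$$
Thus (10) holds for $j+1$.

*The number of bins.* At the end $|Y_{J+1}|\le c_0r_{J+1}\le r^*$, so Lemma 4 applies. Let $\Delta_0$ be the total waste of the bins filled before this last step. Their number is an integer, equal to $\Delta_0$ plus the first weight of their contents. Hence
$$z_{\rm OPT}\le\lceil w^1(N)+\Delta_0+\eta/2\rceil\le\lceil z_C+\Delta_0+\eta/2\rceil.$$
Now $\Delta_0$ is at most the start-up waste plus $\sum_jr_j\delta'_j$. In the high case this is at most $CDn^\theta$ by (9). If $m=2k-3$, it is bounded by (8). If $m\le2k-4$, the exponent of $r^*$ in (8) is negative, so $\Delta_0\le\eta/2$ for large $r^*$ and $n$. □

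We can now complete the proof of the main result.

**Proof of Theorem 1.** The lower bounds are given by Corollary 1. The upper bounds in probability in (ii) and (iii) follow from Theorem 4.

For the expectations in (iii), note that changing one item changes $z_{\rm OPT}$ and $L_C$ by at most 1 each. By the Efron–Stein inequality, $z_{\rm OPT}-L_C$ has variance $O(n)$. As it is $O(n^\theta)$ with probability at least $1/2$, its mean is $O(n^\theta+\sqrt n)=O(n^\theta)$.

For (i), the fractional part of each $w^l(N)$ converges in law to the uniform distribution, because its nonconstant Fourier coefficients are $n$th powers of numbers of modulus less than 1. Hence $\lceil z_C+\eta\rceil\ne L_C$ with probability at most $m\eta+o(1)$. By Theorem 4, $\Pr(z_{\rm OPT}\ne L_C)\le(m+1)\eta+o(1)$, and $\eta$ is arbitrary. □

## 6. Comparison with computational results

The continuous counterparts of Classes 1, 4 and 5 of [4] satisfy (2). Theorem 1 gives the following ranges for them.

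| Class | $[a,b]$ | $k$ | $L_C$ exact w.h.p. | Error bounded in probability, $L_C$ not w.h.p. exact | Polynomial error |
|---|---|---|---|---|---|
| 1 | $[0.1,0.4]$ | 4 | $2\le m\le4$ | $m=5$ | $m\ge6$ |
| 4 | $[0.05,0.2]$ | 8 | $2\le m\le12$ | $m=13$ | $m\ge14$ |
| 5 | $[0.025,0.1]$ | 16 | $2\le m\le28$ | $m=29$ | $m\ge30$ |

Caprara and Toth solved 119 of their 120 two-dimensional instances in these classes, and $L_C$ was optimal for all 119. Theorem 1 agrees with this observation and shows that it depends on the dimension. With the weights of Class 1, column generation improves on $L_C$ with vanishing probability in four dimensions. It gains $\Theta(\sqrt n)$ bins on average in six dimensions, and $\Theta(n^{17/20})$ in twenty.

The comparison is only qualitative, since the instances of [4] have integer weights and at most 200 items in these classes, while our results are asymptotic and concern real weights. We have not treated mean weights that are not of the form $1/k$. For $m\ge2k-2$, we also leave open whether $z_{\rm OPT}-L_B$ is of smaller order than $n^\theta$.

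## Appendix A.

**Proof of Lemma 1.** We first treat $f=1$ in one dimension. We use a density due to Robson and a symmetrization due to Bubenik and Holbrook, both described in [2].

Let $p(s,s'):=\max\{|s|,|s'|,|s'-s|\}$ if this maximum is at most 1, and $p(s,s'):=0$ otherwise. For $|s|\le1$,
$$\int p(s,s')\,ds'=s^2+2\cdot\frac{1-s^2}2=1.$$
If $s$ is uniform on $[-1,1]$ and $s'$ has Lebesgue density $p(s,\cdot)$, then the law of $(s,s'-s,-s')$ is invariant under permutations. So $s'$ and $s'-s$ are uniform too.

Let $s_1,\dots,s_{k-1}$ be a Markov chain with this kernel and $s_1$ uniform. The $k$ numbers
$$s_1,\ s_2-s_1,\ \dots,\ s_{k-1}-s_{k-2},\ -s_{k-1}$$
are uniform and have sum 0. Their density is bounded, and it is positive almost everywhere on the zero-sum sequences in $[-1,1]$ whose partial sums also lie in $[-1,1]$. Every zero-sum sequence in $[-1,1]$ can be so ordered: always continue with a term whose sign is opposite to that of the current sum. After a uniformly random permutation, the density is therefore positive almost everywhere.

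Doing this independently in the $m$ coordinates gives an exchangeable random point $(X_1,\dots,X_k)$ of $H$. Its law $\gamma$ has marginals $U$ and a bounded, almost everywhere positive density on $H$.

We now perturb $\gamma$. Define $(Th)(x):=\mathrm E[h(X_2)\mid X_1=x]$. Since $k\ge3$, the pair $(X_1,X_2)$ has a bounded symmetric density. Thus $T$ is compact and self-adjoint on $L^2(U)$, and $\|Th\|_\infty\le C\|h\|_2$. The operator $G:=\mathrm{Id}+(k-1)T$ satisfies
$$\langle Gh,h\rangle=\frac1k\,\mathrm E\Big(\sum_ih(X_i)\Big)^2 .$$

Suppose $Gh=0$. Then $\sum_ih(x_i)=0$ almost everywhere on $H$. Average this identity over the shifts $(\zeta_1-\zeta_2,\zeta_2-\zeta_3,\dots,\zeta_k-\zeta_1)$, where the $\zeta_i$ are independent and have a common smooth density with small support around 0. We obtain a mollification $\tilde h$ of $h$ that satisfies the identity at every zero-sum tuple in a slightly smaller open cube. Differentiating gives $\nabla\tilde h(x_1)=\nabla\tilde h(x_2)$ at all such tuples. The tuples $(x,0,-x,0,\dots,0)$ show that $\nabla\tilde h$ is constant, and the zero tuple gives $\tilde h(0)=0$. Shrinking the support, we conclude that $h$ is linear.

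By hypothesis, $f-1$ is orthogonal to the linear functions, and hence to the kernel of $G$. By the Fredholm alternative there is $h$ with $Gh=f-1$ and $\|h\|_2\le C\|f-1\|_2$. From $h=f-1-(k-1)Th$ we get $\|h\|_\infty\le C\|f-1\|_\infty$, which is at most $1/k$ if $c_1$ is small. The measure $\big(1+\sum_ih(x_i)\big)\gamma$ is then nonnegative and has bounded density. Each of its marginals has density $1+Gh=f$. □
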